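\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\Tid}{T^{\mathrm{ideal}}}

\title{An elementary proof of the null law of the goodness-of-fit test for multi-layer stochastic block models, with the sharp misclustering condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of communities in a multi-layer network can be tested with the cubic trace of a standardized sum of its adjacency matrices. The main theorem of Qing (arXiv:2508.04957) asserts that this statistic is asymptotically standard normal under the null hypothesis when $LK^2\max(\log n,m^2)/n\to0$. Here $n$, $L$, $K$ and $m$ count the nodes, layers, communities and misclustered nodes. As printed, the assertion is false: one misclustered node can make the statistic diverge. We give a short proof of it for exactly those growth rates of $(L,K,m)$ for which it is true, namely those that also satisfy $m^4L^3/n\to0$. Under exact recovery the extra condition is void, and the whole of the original range is obtained. The probabilistic tools are Hoeffding's inequality and the martingale central limit theorem. No limit theorem from random matrix theory is needed.
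\end{abstract}

\section{Introduction}\label{sec:intro}

A multi-layer network records several kinds of relation on one set of nodes. The multi-layer version of the stochastic block model (SBM) \cite{holland} describes such data by one partition of the nodes and a separate connectivity matrix for each layer. Clustering methods for this model, such as that of \cite{leilin}, take the number of communities as an input. A goodness-of-fit test can supply that number, provided that its null distribution is known.

For a single layer, Lei \cite{lei} based such a test on the extreme eigenvalues of the standardized residual matrix. Dong, Wang and Liu \cite{dong} and Wu and Hu \cite{wuhu} used the trace of its cube, and Qing \cite{qing} carried this statistic over to several layers. Both \cite{wuhu} and \cite{qing} start from the central limit theorem of Wang and Yao \cite{wangyao} for linear spectral statistics, and then argue that estimating the parameters has a negligible effect. The second step is delicate. Hu, Chen and Zhu \cite{hcz} observed that it lacked a complete proof even for one layer, and supplied one by splitting the perturbation into three matrices and bounding the resulting terms separately. Theirs is the closest earlier argument to ours. It assumes that all labels are recovered exactly, as does the extension to longer cycles in \cite{hhb}. Jin, Ke, Tang and Wang \cite{jktw} treat a related single-layer cycle count by martingale methods, and also rely on exact recovery for models without mixed memberships.

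The main theorem of \cite{qing}, its Theorem 1, claims more than these results, since it allows a growing number of layers and a growing number of wrong labels. This paper makes three contributions.
\begin{itemize}
\item \textbf{A short proof for correct labels.} Revealing one edge at a time gives the normal limit for known parameters in a few lines. The effect of estimating the connectivity matrices then reduces to one linear term, which a second moment bounds.
\item \textbf{A direct treatment of wrong labels.} The residuals sum to zero on every fitted block. We use this identity to show that $m$ wrong labels move the statistic by at most a constant times $m^2L^{3/2}/\sqrt n$, up to a vanishing error, however they depend on the data.
\item \textbf{The exact range of validity.} That bound is attained. Hence Theorem 1 of \cite{qing} cannot be proved as printed, and our proof covers every growth regime in which it holds.
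\end{itemize}
Several ingredients are borrowed. Martingale proofs for centered subgraph counts appear in \cite{gaolafferty,jkl,jktw}. Equation \eqref{eq:affine} below is a multi-layer form of the decomposition in \cite{hcz}. The net argument of Lemma \ref{lem:net} is from the textbook \cite[Section 4.4]{vershynin}, and conditioning on one row is the usual leave-one-out device. We use no lemma of \cite{qing}.

Section \ref{sec:model} gives the model, and Section \ref{sec:ideal} treats known parameters. Section \ref{sec:plugin} states the main theorem, Section \ref{sec:sharp} shows that it is sharp, and Section \ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Multi-layer stochastic block model}\label{sec:model}

\begin{defin}[Multi-layer SBM]
Fix labels $\theta\in[K]^n$ and symmetric matrices $B_1,\dots,B_L\in[0,1]^{K\times K}$. The adjacency matrices $A_1,\dots,A_L$ are symmetric with zero diagonal, and the entries $A_{\ell,ij}$ with $\ell\in[L]$ and $i<j$ are independent Bernoulli variables with means $B_{\ell,\theta_i\theta_j}$.
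\end{defin}

All parameters may depend on $n$. We work under the null hypothesis $H_0:K=K_0$, so the model is fitted with the true number of communities. Put
\[
\cC_a=\{i:\theta_i=a\},\qquad n_a=|\cC_a|,\qquad \cP_{ab}=\{(i,j)\in\cC_a\times\cC_b:i\ne j\}.
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The abbreviation w.h.p.\ means with probability tending to one. The letter $C$ denotes a positive constant that may change between occurrences and depends only on the constants $\delta$ and $c$ of Assumptions \ref{a1} and \ref{a2}.

\section{Ideal test statistic and its asymptotic normality}\label{sec:ideal}

\begin{assum}\label{a1}
All entries of $B_1,\dots,B_L$ lie in $[\delta,1-\delta]$, for a fixed $\delta\in(0,1/2)$.
\end{assum}

Let $D_{ab}=\sum_\ell B_{\ell,ab}(1-B_{\ell,ab})$. The ideal normalized aggregation matrix $W$, written $\widetilde A^{\mathrm{ideal}}$ in \cite{qing}, has zero diagonal. Its other entries and the ideal statistic are
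\begin{equation}\label{eq:W}
W_{ij}=\frac{\sum_\ell(A_{\ell,ij}-B_{\ell,\theta_i\theta_j})}{\sqrt{nD_{\theta_i\theta_j}}},\qquad \Tid=\frac{\tr(W^3)}{\sqrt6}.
\end{equation}
The trace is a sum over triangles. Grouping the triangles by their last edge turns it into a martingale, which gives the following lemma.

\begin{lem}\label{lem:ideal}
Under Assumption \ref{a1}, $\Tid\xrightarrow{d}N(0,1)$.
\end{lem}

\section{Plug-in test statistic and its theoretical properties}\label{sec:plugin}

Let $\hat\theta\in[K]^n$ be any estimate of the labels, and define $\hat\cC_a$ and $\hat\cP_{ab}$ from it as above. Let $\hat B_{\ell,ab}$ be the average of $A_{\ell,ij}$ over $(i,j)\in\hat\cP_{ab}$, and let $\hat D_{ab}=\sum_\ell\hat B_{\ell,ab}(1-\hat B_{\ell,ab})$. Replacing $(\theta,B,D)$ by $(\hat\theta,\hat B,\hat D)$ in \eqref{eq:W} gives a matrix $\hW$, written $\widetilde A^{\mathrm{agg}}$ in \cite{qing}. The test statistic is
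\[
T=\frac{\tr(\hW^3)}{\sqrt6}.
\]
Empty blocks and zero denominators will have vanishing probability, so any convention may be used for them.

Renaming the estimated communities does not change $T$. We name them so as to minimize the size $m$ of the misclustered set $M=\{i:\hat\theta_i\ne\theta_i\}$. Together with Assumption \ref{a1}, the next two conditions are the hypotheses of \cite[Theorem 1]{qing}. Limits involving the random number $m$ are understood in probability.

\begin{assum}\label{a2}
For a fixed $c>0$, every community has size $n_a\ge cn/K$.
\end{assum}

\begin{assum}\label{a3}
$LK^2\max(\log n,m^2)/n\to0$.
\end{assum}

We pass from $W$ to $\hW$ in two steps. Let $V$ be the matrix obtained from \eqref{eq:W} by using the estimates $(\hat B,\hat D)$ but keeping the true labels $\theta$. The first step is asymptotically free.

\begin{lem}\label{lem:param}
Under $H_0$ and Assumptions \ref{a1}--\ref{a3}, $\tr(V^3)-\tr(W^3)=o_P(1)$.
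\end{lem}

The cost of the second step is measured by
\[
\kappa=\frac{m^2L^{3/2}}{\sqrt n}.
\]

\begin{lem}\label{lem:labels}
Under $H_0$ and Assumptions \ref{a1}--\ref{a3}, $|\tr(\hW^3)-\tr(V^3)|\le C\kappa+o_P(1)$.
\end{lem}

\begin{thm}[Asymptotic null distribution]\label{thm:main}
Under $H_0$ and Assumptions \ref{a1}--\ref{a3},
\[
|T-\Tid|\le C\kappa+o_P(1).
\]
In particular, $T\xrightarrow{d}N(0,1)$ whenever $\kappa^2=m^4L^3/n\to0$.
\end{thm}

The condition $\kappa\to0$ has the following meaning in the main regimes.
\begin{itemize}
\item Under exact recovery, $\PP(m=0)\to1$, it is automatic. Then $\hW=V$ w.h.p., and Lemma \ref{lem:labels} is not needed. This is the case used in \cite{qing}: the error bound quoted in Remark 1 there for bias-adjusted spectral clustering gives $m=o_P(1)$, and $m$ is an integer.
\item If $K^4\ge nL$, it follows from Assumption \ref{a3}.
\item If $L$ is bounded, it reads $m=o(n^{1/4})$.
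\item If $m$ is bounded and nonzero, it reads $L=o(n^{1/3})$.
\end{itemize}

\section{Sharpness of the misclustering condition}\label{sec:sharp}

For $K\ge2$, put $s_2=-1$ and $s_a=1$ for $a\ne2$. Give every layer the same symmetric connectivity matrix $B$, with entries in $[1/4,3/4]$ and with first two rows
\begin{equation}\label{eq:example}
B_{1a}=\tfrac12+\tfrac14s_a,\qquad B_{2a}=\tfrac12-\tfrac14s_a.
\end{equation}
For $K=2$, the edge probability is $3/4$ within communities and $1/4$ between them.

\begin{thm}[Bias caused by misclustering]\label{thm:sharp}
Let $K\ge2$, $L$ and $m$ be deterministic sequences that satisfy Assumption \ref{a3} and $\liminf\kappa>0$. Take the model \eqref{eq:example} with any labels satisfying Assumption \ref{a2}. Let $\hat\theta$ give label $2$ to a fixed set of $m$ nodes of $\cC_1$, and agree with $\theta$ elsewhere. Then
\[
T=\Tid+\Bigl(\frac{8\sqrt2}{3}+o_P(1)\Bigr)\kappa,
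\]
and $T$ does not converge in distribution to $N(0,1)$.
\end{thm}

The proof also applies along a subsequence of $n$. So, for sequences $K\ge2$, $L$ and $m$ obeying Assumption \ref{a3}, the normal limit holds for all admissible models and all estimates with at most $m$ errors \emph{if and only if} $m^4L^3/n\to0$. The failure can occur for a simple rule computed from the data alone.

\begin{exam}[A counterexample to Theorem 1 of \cite{qing}]
Take \eqref{eq:example} with two communities of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, with $\theta_1=1$ and $L=\lceil\sqrt n\rceil$. Set $\hat\theta_j=1$ if $j$ is adjacent to node $1$ in more than half of the layers, and $\hat\theta_j=2$ otherwise. By Hoeffding's inequality, all nodes $j\ne1$ are labeled correctly with probability at least $1-ne^{-L/8}$. Node $1$ has no loops and receives label $2$. Thus $M=\{1\}$ w.h.p., and Assumptions \ref{a1}--\ref{a3} hold. Yet Theorem \ref{thm:sharp} gives $T/n^{1/4}\to8\sqrt2/3$ in probability.
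\end{exam}

\begin{rem}
The proof of Lemma 3 in \cite{qing} transfers a uniform bound on $\hat B_\ell-B_\ell$ to all fitted edge probabilities. This fails in the row of a misclustered node. That proof also bounds traces by Frobenius norms, which in general requires a factor $\sqrt n$. Lemmas \ref{lem:labels} and \ref{lem:param}, respectively, replace these two steps.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The null law of the cubic trace statistic follows from a martingale over edges, a second-moment bound, and the vanishing of the fitted block sums. Under the assumptions of \cite{qing}, estimating the connectivity matrices is harmless, while wrong labels cause a shift whose worst-case order is $m^2L^{3/2}/\sqrt n$. We have not examined the results of \cite{qing} under the alternative hypothesis. It would be useful to find the corresponding threshold for sparse layers, and a correction of $T$ that removes the shift.

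\appendix
\section{Proofs of theoretical results}

Hoeffding's inequality \cite{hoeffding} states that a sum of independent centered variables, with ranges of lengths $b_q$, exceeds $(t\sum_qb_q^2/2)^{1/2}$ in absolute value with probability at most $2e^{-t}$. The variables $W_{ij}$, $i<j$, are independent with mean $0$ and variance $1/n$. Each is a sum of $L$ independent centered terms bounded by $C/\sqrt{nL}$. Hence, for deterministic $z=(z_{ij})_{i<j}$ and $t>0$,
\begin{equation}\label{eq:hoeff}
\PP\Bigl(\Bigl|\sum_{i<j}z_{ij}W_{ij}\Bigr|>C\|z\|\sqrt{t/n}\Bigr)\le2e^{-t}.
\end{equation}
In particular, $\E W_{ij}^4\le C/n^2$.

In the proofs that involve estimates we write
\[
h=\sqrt{L/n},\qquad r=K(m+\sqrt{\log n})/n,\qquad \varepsilon=nhr,
\]
so that $\kappa=m^2nh^3$. Assumption \ref{a3} says that $\varepsilon\to0$. For large $n$ it gives $LK^2\le n$, and therefore $Kr\le\varepsilon$.

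By Lemma \ref{lem:B}, w.h.p.\ every $\hat B_{\ell,ab}$ is within $Cr$ of $B_{\ell,ab}$, so that $|\hat D_{ab}/D_{ab}-1|\le Cr$. Consequently, w.h.p.\ all entries of $W$, $V$ and $\hW$ are at most $Ch$ in absolute value, and
\begin{equation}\label{eq:affine}
V_{ij}=(1+\alpha_{ab})W_{ij}+\beta_{ab}\quad\text{on }\cP_{ab},\qquad |\alpha_{ab}|\le Cr,\quad|\beta_{ab}|\le Crh.
\end{equation}
Here $\alpha_{ab}=(D_{ab}/\hat D_{ab})^{1/2}-1$ and $\beta_{ab}=\sum_\ell(B_{\ell,ab}-\hat B_{\ell,ab})/(n\hat D_{ab})^{1/2}$. Pathwise bounds below are stated on this event, with $\varepsilon\le1$. Expectations and probabilities are never conditioned on it.

\subsection{Proof of Lemma \ref{lem:ideal}}
\begin{proof}
We use the martingale central limit theorem \cite[Theorem 35.12]{billingsley} in its Lyapunov form. If a triangular array of martingale differences $\xi_t$ satisfies $\sum_t\E[\xi_t^2\mid\mathcal F_{t-1}]\to1$ in probability and $\sum_t\E\xi_t^4\to0$, then $\sum_t\xi_t\xrightarrow{d}N(0,1)$.

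Since $W$ is symmetric with zero diagonal,
\[
\Tid=\sum_{j<k}\sqrt6\,Y_{jk}W_{jk},\qquad Y_{jk}=\sum_{i<j}W_{ij}W_{ik}.
\]
Reveal the entries above the diagonal in lexicographic order. Then $Y_{jk}$ is known before $W_{jk}$, so the summands are martingale differences. Each $Y_{jk}$ is a sum of independent centered terms, whence $\E Y_{jk}^2=(j-1)/n^2$ and $\E Y_{jk}^4\le C/n^2$. The fourth moments of the differences therefore add up to at most $C/n^2$.

The conditional variances add up to $Q=(6/n)\sum_{j<k}Y_{jk}^2$, and $\E Q=6\binom n3/n^3\to1$. The variable $Y_{jk}$ uses only entries whose larger index is $j$ or $k$. It is thus independent of $Y_{j'k'}$ unless $\{j,k\}$ meets $\{j',k'\}$. This leaves at most $Cn^3$ nonzero covariances between the squares, each at most $C/n^2$. So $\operatorname{Var}Q\le C/n$, and $Q\to1$ in probability.
\end{proof}

\subsection{Proof of Lemma \ref{lem:param}}
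\begin{proof}
Let $\Delta=V-W$. By \eqref{eq:affine} its entries are bounded by $Crh$, so $\|\Delta\|_F\le C\varepsilon$. Lemma \ref{lem:net} gives $\|W\|\le C$ w.h.p. Hence
\[
|\tr(V^3)-\tr(W^3)-3\tr(W^2\Delta)|\le3\|W\|\|\Delta\|_F^2+\|\Delta\|_F^3=o_P(1).
\]
As $\Delta$ has zero diagonal, $\tr(W^2\Delta)=\sum_{a,b}(\alpha_{ab}\tau_{ab}+\beta_{ab}\pi_{ab})$, where
\[
\tau_{ab}=\sum_{(i,j)\in\cP_{ab}}\sum_{k\ne i,j}W_{ik}W_{kj}W_{ij},\qquad
\pi_{ab}=\sum_{(i,j)\in\cP_{ab}}\sum_{k\ne i,j}W_{ik}W_{kj}.
\]
These two sums involve no estimates. Each has at most $n_an_bn$ terms, products over different edge sets are orthogonal, and no edge set occurs more than six times. Thus $\E\tau_{ab}^2\le6n_an_b/n^2$ and $\E\pi_{ab}^2\le6n_an_b/n$. Since $\sum_{a,b}\sqrt{n_an_b}\le Kn$,
\[
\E\sum_{a,b}(|\tau_{ab}|+h|\pi_{ab}|)\le CK\sqrt L.
\]
By \eqref{eq:affine} and Markov's inequality, $|\tr(W^2\Delta)|\le rK\sqrt L\cdot O_P(1)$. This is $o_P(1)$, because $rK\sqrt L=\varepsilon K/\sqrt n\le\varepsilon$.
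\end{proof}

\subsection{Proof of Lemma \ref{lem:labels}}
\begin{proof}
If $m=0$ then $\hW=V$, so suppose that $m\ge1$. Let $G=[n]\setminus M$ and $G_a=\cC_a\setminus M=\hat\cC_a\setminus M$. The matrices $\hW$ and $V$ agree on $G\times G$. Let $U$ be either of them. For $i\in M$, let $u_i$ be row $i$ of $U$ with its coordinates in $M$ set to zero. Sorting triangles by their number of nodes in $M$ gives
\begin{equation}\label{eq:split}
\tr(U^3)=\tr(V_{GG}^3)+3\sum_{i\in M}u_i^\top Vu_i+\Gamma(U),
\end{equation}
where $\Gamma(U)$ collects the ordered triples with at least two nodes in $M$. The first term is the same for both choices of $U$, and $|\Gamma(U)|\le3m^2n(Ch)^3\le C\kappa$. It remains to bound the middle term.

Call a vector \emph{flat} if it vanishes on $M$ and is constant on each $G_a$. Let $\bar u_i$ be the flat vector obtained by averaging $u_i$ over each $G_a$.

\medskip\noindent\textbf{Step 1: Flat vectors.}
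For flat $x$, let $\hat x$ agree with $x$ on $G$ and be constant on each $\hat\cC_a$. By the definition of $\hat B$, the entries of $\hW$ sum to zero over every $\hat\cP_{ab}$. So $\hat x^\top\hW\hat y=0$ for flat $x$ and $y$, which gives
\begin{equation}\label{eq:flat}
x^\top Vy=-\sum_{(i,j)\notin G\times G}\hat x_i\hW_{ij}\hat y_j,\qquad
|x^\top Vy|\le Cmnh\|x\|_\infty\|y\|_\infty.
\end{equation}
As $\|\bar u_i\|_\infty\le Ch$, we obtain $\sum_{i\in M}|\bar u_i^\top V\bar u_i|\le C\kappa$.

\medskip\noindent\textbf{Step 2: Replacing $u_i$ by $\bar u_i$.}
The lemma will follow once we show that
\begin{equation}\label{eq:average}
\sum_{i\in M}|u_i^\top Vu_i-\bar u_i^\top V\bar u_i|=(1+\kappa)\,o_P(1).
\end{equation}
For a fixed set $J\subset[n]$ and $i\in J$, let $\cS_{i,J}$ be spanned by the restrictions of the all-ones vector $\mathbf 1$ and of row $i$ of $W$ to the $K$ sets $\cC_a\setminus J$. This space is determined by row $i$. Its vectors vanish at $i$, so on it the form $x^\top Wy$ uses only entries independent of that row. Condition on row $i$ and apply Lemma \ref{lem:net} with $d=2K$ and $t=3|J|\log n$. Summed over all $(i,J)$, the failure probabilities are at most $\sum_{q\ge1}2qn^{-2q}\to0$. We may therefore take $J=M$: w.h.p., for all $i\in M$ and $x,y\in\cS_{i,M}$,
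\begin{equation}\label{eq:compress}
|x^\top Wy|\le C\eta\|x\|\|y\|,\qquad \eta=\sqrt{(K+m\log n)/n}.
\end{equation}

On each $G_a$, the entry $U_{ij}$ is an affine function of $W_{ij}$ whose coefficients do not depend on $j$. So for $x\in\{u_i,\bar u_i\}$, the restrictions $x^{(a)}$ of $x$ to the sets $G_a$ lie in $\cS_{i,M}$. By \eqref{eq:affine},
\[
x^\top Vx=\sum_{a,b}\beta_{ab}(\mathbf 1^\top x^{(a)})(\mathbf 1^\top x^{(b)})
+x^\top Wx+\sum_{a,b}\alpha_{ab}\,x^{(a)\top}Wx^{(b)}-\sum_a\beta_{aa}\|x^{(a)}\|^2.
\]
The first sum is the same for $u_i$ and $\bar u_i$. By \eqref{eq:compress} and $(\sum_a\|x^{(a)}\|)^2\le K\|x\|^2$, the other three terms total at most $C(\eta+Kr\eta+rh)\|x\|^2$ in absolute value. This is at most $CL\eta$, because $Kr\le1$, $rh=\varepsilon/n\le\eta$ and $\|x\|^2\le CL$.

The left side of \eqref{eq:average} is thus at most $CmL\eta$. Finally, $Kh\le\varepsilon$ and $(mh)^2\le\kappa/\sqrt n$ give
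\[
(mL\eta)^2=\kappa h(K+m\log n)\le\kappa\varepsilon+\kappa^{3/2}n^{-1/4}\log n=(1+\kappa)^2o_P(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Lemmas \ref{lem:param} and \ref{lem:labels} give the bound on $|T-\Tid|$. If $\kappa\to0$, the bound is $o_P(1)$, so $T$ has the limit found in Lemma \ref{lem:ideal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
For large $n$ we have $m<\min_an_a/2$, so the given labels are optimally aligned and $M$ is the chosen set. We evaluate the terms of \eqref{eq:split}. Since $\liminf\kappa>0$, the error in \eqref{eq:average} is $o_P(\kappa)$.

Let $\sigma$ be the flat vector equal to $s_a$ on $G_a$, and put $g=2h/\sqrt3$. In this model $D_{1a}=D_{2a}=3L/16$, $B_{1a}-B_{2a}=s_a/2$ and $B_{11}=B_{22}$. By Lemma \ref{lem:B}, w.h.p.\ and uniformly over $i\in M$ and $j\ne i$,
\begin{equation}\label{eq:rows}
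V_{ij}=W_{ij}+O(rh),\qquad \hW_{ij}=W_{ij}+g\sigma_j+O(rh).
\end{equation}

\medskip\noindent\textbf{Step 1: Triangles with at least two nodes in $M$.}
The set $M$ is deterministic, so Lemma \ref{lem:net} gives $\|W_{MM}\|=O_P(\sqrt{m/n})$. This is $o_P(mh)$, because $(mL)^2\ge\kappa\sqrt n\to\infty$. As $\sigma$ vanishes on $M$, \eqref{eq:rows} yields $\|U_{MM}\|=o_P(mh)$ for both choices of $U$. Hence
\[
|\Gamma(U)|=|3\tr(U_{MM}U_{MG}U_{GM})+\tr(U_{MM}^3)|\le C\|U_{MM}\|\,mnh^2=o_P(\kappa).
\]

\noindent\textbf{Step 2: Triangles with one node in $M$.}
By \eqref{eq:hoeff} with $t=3\log n$, w.h.p.\ the average of $W_{ij}$ over $j\in G_a$ is $O(\sqrt{K\log n}/n)=o(h)$ for all $i\in M$ and all $a$. So, uniformly in $i$ and in the coordinates, $\bar u_i=o_P(h)$ when $U=V$, and $\bar u_i=g\sigma+o_P(h)$ when $U=\hW$. By the bound in \eqref{eq:flat}, the sum $\sum_{i\in M}\bar u_i^\top V\bar u_i$ is $o_P(\kappa)$ in the first case and $mg^2\sigma^\top V\sigma+o_P(\kappa)$ in the second.

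The extension $\hat\sigma$ equals $s_2=-1$ on $M$. With $U=\hW$, the identity in \eqref{eq:flat} therefore gives
\[
\sigma^\top V\sigma=2\sum_{i\in M}\bar u_i^\top\sigma-\sum_{i,j\in M}\hW_{ij}=(2+o_P(1))\,mng.
\]
Substituting into \eqref{eq:split} and using \eqref{eq:average},
\[
\tr(\hW^3)-\tr(V^3)=6m^2ng^3+o_P(\kappa)=\Bigl(\frac{16}{\sqrt3}+o_P(1)\Bigr)\kappa.
\]
Lemma \ref{lem:param} and division by $\sqrt6$ give the stated expansion. With Lemma \ref{lem:ideal}, it implies $\limsup\PP(T\le0)<1/2$.
\end{proof}

\section{Useful theoretical results}

\subsection{Error of the estimated connectivity matrices}
\begin{lem}\label{lem:B}
Under $H_0$ and Assumptions \ref{a2} and \ref{a3}, w.h.p.\ $\max_{\ell,a,b}|\hat B_{\ell,ab}-B_{\ell,ab}|\le Cr$.
\end{lem}
\begin{proof}
Let $\tilde B_{\ell,ab}$ be the average of $A_{\ell,ij}$ over the true block $\cP_{ab}$. For large $n$, it is an average of at least $c^2n^2/(4K^2)$ independent Bernoulli variables with mean $B_{\ell,ab}$. Hoeffding's inequality and a union bound over $LK^2\le n$ triples give $\max|\tilde B_{\ell,ab}-B_{\ell,ab}|\le CK\sqrt{\log n}/n$ w.h.p.

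Also $m\le\min_an_a/2$ w.h.p. In that case $\hat\cP_{ab}$ is nonempty, and its symmetric difference with $\cP_{ab}$ has at most $2m(n_a+n_b)$ elements. The numbers $A_{\ell,ij}-\hat B_{\ell,ab}$ lie in $[-1,1]$ and sum to zero over $\hat\cP_{ab}$. Averaging them over $\cP_{ab}$ gives
\[
|\tilde B_{\ell,ab}-\hat B_{\ell,ab}|\le\frac{2m(n_a+n_b)}{n_an_b/2}\le\frac{8mK}{cn}.\qedhere
\]
\end{proof}

\subsection{The ideal matrix on a fixed subspace}
\begin{lem}\label{lem:net}
Let Assumption \ref{a1} hold, let $t>0$, and let $\cS\subset\mathbb R^n$ be a deterministic subspace of dimension at most $d$. With probability at least $1-2e^{-t}$,
\[
|x^\top Wy|\le C\sqrt{(d+t)/n}\,\|x\|\|y\|\qquad\text{for all }x,y\in\cS.
\]
In particular, taking $d=t=n$ gives $\|W\|\le C$ w.h.p.
\end{lem}
\begin{proof}
A maximal $1/4$-separated subset of the unit sphere of $\cS$ is a $1/4$-net. Comparing volumes shows that it has at most $9^d$ points. For unit vectors $x$ and $y$, the coefficient vector in $x^\top Wy=\sum_{i<j}(x_iy_j+x_jy_i)W_{ij}$ has norm at most $2$. Applying \eqref{eq:hoeff} with $t+2d\log9$ in place of $t$ proves the bound for all pairs of net points at once. Moving unit vectors $x$ and $y$ to their nearest net points changes $x^\top Wy$ by at most half of its supremum over unit vectors of $\cS$. That supremum is therefore at most twice the maximum of $|x^\top Wy|$ over the net.
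\end{proof}

\end{document}
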